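# The Achievable Monotone Learning Curves of Stochastic Bandits: Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The $g$-regret of Mussi and Metelli (2025) charges an agent $g(\Delta_{I_t})$ for playing an arm with gap $\Delta_{I_t}$. This index, like discounted regret, simple regret and PAC error, depends only on the probabilities that the arm chosen at round $t$ is $\varepsilon$-suboptimal. We ask which worst-case bounds $p_t(\varepsilon)$ on these probabilities an algorithm can guarantee, for $K$ arms with means in $[0,1]$ and $\sigma^2$-subgaussian noise, $\sigma\ge1$. We prove that a bound that is nonincreasing in $t$ and $\varepsilon$ is achievable, up to universal constant factors on $p$ and on $\varepsilon$, if and only if
$$p_t(\varepsilon)\ge\exp\Big(-\frac{\varepsilon^2}{K\sigma^2}\sum_{s<t}p_s(\varepsilon)\Big)\quad\text{for all }t,\varepsilon .$$
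Monotonicity in $t$ cannot be dropped. We then study the $g$-regret with round-dependent nondecreasing functions $g_t$. When $g_t$ grows with $t$, we obtain the minimax regret in closed form, up to constant factors on the regret and on the gaps. When $g_t$ decreases with $t$, or is subquadratic in the gap, one fixed algorithm is minimax optimal up to a further factor $\log K$.

## 1. Introduction

In a stochastic multi-armed bandit, an agent plays one of $K$ arms at every round and observes a noisy reward. Arm $i$ has mean $\mu_i$ and gap $\Delta_i:=\max_j\mu_j-\mu_i$. The usual performance index is the regret $\mathbb E\sum_{t\le T}\Delta_{I_t}$, where $I_t$ is the arm played at round $t$.

Mussi and Metelli (2025) replaced $\Delta_{I_t}$ with a perceived loss $g(\Delta_{I_t})$. They found that `UCB1` stays instance-optimal and that `MOSS` stays minimax optimal for monomial $g$. They left open the worst-case upper bound for generic $g$, and they proposed the study of round-dependent functions $g_t$.

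Behind their work lies a broader question: *which performance indexes require different exploration, and which can be served together?* Once $g$ depends on the round, the family contains discounted regret, simple regret, PAC error and regret after a free trial. Some of these are known to conflict (Bubeck et al., 2009), and they have mostly been studied one or two at a time.

All of them are determined by the probabilities $\mathbb P(\Delta_{I_t}\ge\varepsilon)$. We therefore ask which worst-case bounds $p_t(\varepsilon)$ on these probabilities can be guaranteed. For monotone bounds, the answer is a single inequality:
$$p_t(\varepsilon)\ge e^{-h_t(\varepsilon)},\qquad h_t(\varepsilon):=\frac{\varepsilon^2}{K\sigma^2}\sum_{s<t}p_s(\varepsilon).\tag{1}$$
The mistakes allowed before round $t$ pay for the information $h_t(\varepsilon)$, and this information limits the accuracy that can be promised at round $t$. Necessity follows from the classical two-point argument. Our main result is that there is no other obstruction. One algorithm meets the bound at all rounds and accuracies at once, with no logarithmic loss in $K$, $t$ or $\varepsilon$.

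**Original Contributions.**

- In Section 2, we define the guarantees under study. We show that (1) is not sufficient for bounds that are not monotone in time (Theorem 1).
- In Section 3, we prove that for monotone bounds (1) is necessary (Theorem 2) and sufficient (Theorem 3), up to universal constants. Both results also cover an arm recommended alongside the played one.
- In Section 4, we bound the round-dependent $g$-regret from below (Theorem 5) and above (Theorem 6). For perceptions that grow with time, the bounds match up to constants. In the same sense, every algorithm is dominated by an instance of ours on all such perceptions simultaneously.

Appendices A and B contain the proofs omitted from Sections 3 and 4. Appendix C states the standard facts we use.

## 2. Learning Curves and Round-Dependent Perceptions

We first introduce the setting (Section 2.1), and then motivate our assumption on the bounds (Section 2.2).

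### 2.1 Definitions

An instance $\boldsymbol\nu$ has $K\ge2$ arms with means in $[0,1]$. Each arm yields i.i.d. rewards with $\sigma^2$-subgaussian noise, independently of the other arms. The parameter $\sigma\ge1$ is known; $\sigma=1$ covers rewards in $[0,1]$. At round $t$, using only past observations and its own randomness, an algorithm plays an arm $I_t$ and recommends an arm $J_t$. The letter $C$ denotes universal constants.

**Definition 1 (Profiles).** *A* profile *is a function $p_t(\varepsilon)\in[0,1]$ of $t\ge1$ and $\varepsilon\in(0,1]$ that is nonincreasing in $\varepsilon$. An algorithm* attains *a pair of profiles $(p,q)$ if, for all $\boldsymbol\nu$, $t$ and $\varepsilon$,*
$$\mathbb P_{\boldsymbol\nu}(\Delta_{I_t}\ge\varepsilon)\le p_t(\varepsilon),\qquad \mathbb P_{\boldsymbol\nu}(\Delta_{J_t}\ge\varepsilon)\le q_t(\varepsilon).$$
*The pair is* admissible *if $\min\{p_t(\varepsilon),q_t(\varepsilon)\}\ge e^{-h_t(\varepsilon)}$ for all $t$ and $\varepsilon$, where $h$ is computed from $p$ as in (1). A single profile $p$ is identified with $(p,p)$. Its $\kappa$-*relaxation *is $p^{(\kappa)}_t(\varepsilon):=\min\{1,\kappa\, p_t(\varepsilon/\kappa)\}$.*

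**Example 1.** The following are admissible.

- *Pure exploration:* $p\equiv1$ and $q_t(\varepsilon)=e^{-\varepsilon^2(t-1)/(K\sigma^2)}$.
- *Least exploration:* $p^\circ_t(\varepsilon):=\big(1+\varepsilon^2(t-1)/(K\sigma^2)\big)^{-1}$, as one sees by comparing the sum in (1) with an integral.
- *Deadlines:* given any function $n:(0,1]\to\{0,\dots,T\}$, let $f_t(\delta)=1$ for $t\le n(\delta)$ and $f_t(\delta)=e^{-n(\delta)\delta^2/(K\sigma^2)}$ afterwards. Set $p^n_t(\varepsilon):=\sup_{\delta\in[\varepsilon,1]}f_t(\delta)$.

**Definition 2 (Round-dependent $g$-regret).** *A* perception *is a sequence $g=(g_1,\dots,g_T)$ of nondecreasing functions $g_t:[0,1]\to[0,\infty)$ with $g_t(0)=0$. The worst-case regret of an algorithm $\mathfrak A$ and the minimax regret are*
$$R_g(\mathfrak A):=\sup_{\boldsymbol\nu}\mathbb E_{\boldsymbol\nu}\sum_{t=1}^Tg_t(\Delta_{I_t}),\qquad R^*(g):=\inf_{\mathfrak A}R_g(\mathfrak A).$$

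We write $g^{[\kappa]}_t(\Delta):=g_t(\min\{\kappa\Delta,1\})$. If $g_t(2\Delta)\le\gamma\,g_t(\Delta)$ for all $t$ and $\Delta\le1/2$, as for weighted monomials, this dilation changes $g$ by a factor that depends only on $\kappa$ and $\gamma$.

### 2.2 Non-Attainability for Generic Profiles

**Theorem 1.** *Let $K=2$ and $\sigma=1$. For every $\kappa\ge1$, there is an admissible profile $p$ such that no algorithm attains $p^{(\kappa)}$.*

*Proof.* Let $Y$ be large, and set
$$\eta=Y^{-1/2},\quad \varepsilon_0=\frac1{2\kappa},\quad \varepsilon_1=\frac\eta\kappa,\quad s=\lceil2Y/\varepsilon_1^2\rceil,\quad T=s+\lceil2Y/\varepsilon_0^2\rceil+1 .$$
Let $p_t(\varepsilon)=p^\circ_t(\varepsilon_0)$ for $t\le s$ and $\varepsilon\ge\varepsilon_0$. Let $p_T(\varepsilon)=e^{-Y}$ for $\varepsilon\ge\varepsilon_1$, and let $p=1$ elsewhere. This profile is admissible: $h_T(\varepsilon)\ge Y$ follows from rounds $1,\dots,s$ when $\varepsilon_1\le\varepsilon<\varepsilon_0$, and from the later rounds when $\varepsilon\ge\varepsilon_0$.

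Suppose that an algorithm attains $p^{(\kappa)}$. Use Gaussian rewards, and give arm 1 mean $1/2$. Let $\mathbb Q$ be the law of the interaction when arm 2 has mean $0$ up to round $s$ and mean $1/2$ afterwards. Up to round $s$ this is an ordinary instance with gap $1/2$. So arm 2 is pulled at most $\kappa\sum_{t\le s}p_t^\circ(\varepsilon_0)=O_\kappa(\log Y)$ times in expectation during those rounds.

Let $\mathbb P_\pm$ be the laws when arm 2 has constant mean $1/2\pm\eta$. By Lemma 8, over $T$ rounds,
$$D_{\rm KL}(\mathbb Q\|\mathbb P_\pm)\le O_\kappa(\log Y)+\eta^2(T-s)/2=O_\kappa(\log Y).$$
Under $\mathbb Q$, some arm is played at round $T$ with probability at least $1/2$. This arm has gap $\eta$ under one of $\mathbb P_\pm$. By Lemma 8, it is played there with probability at least $Y^{-O_\kappa(1)}$. For large $Y$, this exceeds $p_T^{(\kappa)}(\eta)=\kappa e^{-Y}$. □

The profile above becomes more permissive after round $s$. We exclude this by asking that the guarantee never deteriorates.

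**Assumption 1 (Learning Curves).** *The profiles are nonincreasing in $t$. We call such profiles* learning curves.

All the profiles in Example 1 are learning curves.

## 3. Learning-Curve Analysis

We show that admissibility is necessary (Section 3.1) and, under Assumption 1, sufficient (Section 3.2).

### 3.1 Lower Bound

Fix $\Delta\in(0,1/2]$. Let $\boldsymbol\nu$ be the Gaussian instance with variance $\sigma^2$ and means $(\Delta,0,\dots,0)$. For $i\ge2$, let $\boldsymbol\nu^i$ be obtained by raising the mean of arm $i$ to $2\Delta$. Given an algorithm, define
$$z_t:=\mathbb P_{\boldsymbol\nu}(I_t\ne1),\qquad y_t:=z_t+\frac1{K-1}\sum_{i\ge2}\mathbb P_{\boldsymbol\nu^i}(I_t=1).$$
In each of these events the played arm has gap exactly $\Delta$.

**Lemma 1.** *We have $y_t\ge\frac12\exp\big(-\frac{4\Delta^2}{K\sigma^2}\sum_{s<t}z_s\big)$. The same bound holds if $J_t$ replaces $I_t$ in both terms of $y_t$.*

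*Proof.* Before round $t$, the divergence between $\boldsymbol\nu$ and $\boldsymbol\nu^i$ is $2\Delta^2/\sigma^2$ times the expected number of pulls of arm $i$. Its average over $i$ is at most $4\Delta^2\sum_{s<t}z_s/(K\sigma^2)$. Apply Lemma 8 for each $i$, and then Jensen's inequality. □

**Theorem 2 (Necessity).** *If some algorithm attains $(p,q)$, then $(p^{(4)},q^{(4)})$ is admissible.*

*Proof.* Lemma 1 with $\Delta=\varepsilon/4$ gives $4\min\{p_t(\Delta),q_t(\Delta)\}\ge e^{-4h_t(\Delta)}$. Moreover, $4h_t(\Delta)\le\frac{\varepsilon^2}{K\sigma^2}\sum_{s<t}p_s^{(4)}(\varepsilon)$. □

### 3.2 Upper Bound for `LATCH`

We describe the algorithm for $\sigma=1$. In general, divide the rewards by $\sigma$ and use the curve $p_t(\min\{\sigma\delta,1\})$, which is admissible at unit noise level.

The algorithm proceeds in *steps* $\tau=1,2,\dots$, each with two slots. *Block* $r\ge0$ consists of the steps $2^r\le\tau<2^{r+1}$. Let $A:=2^{15}$ and
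$$b_r(n):=8\sqrt{\frac{1+|\log(Kn/2^r)|}{n}},\qquad b_r(0):=\infty .$$

---

**Algorithm 1** `LATCH`$(p)$.

Initialize counts $N_i=0$, empirical means $\hat\mu_i=0$ and credits $c_i=0$. At step $\tau$ of block $r$:

1. Compute the indexes $U_{i,\tau}=\hat\mu_i+b_r(N_i)$. The *leader* $\ell_\tau$ is an arm of largest index, with ties broken uniformly. Set $\theta_\tau=\min_{\tau/2\le s\le\tau}\max_iU_{i,s}$.
2. For every arm $i$:
   - Compute the *apparent gap* $\delta_i=\min\{1,(\theta_\tau-\hat\mu_i)^+\}/A$.
   - If $c_i\ge(\tau-1)/(2K)$, *reset* the *latch*: $D_i\leftarrow\delta_i$. Otherwise, set $D_i\leftarrow\max\{D_i,\delta_i\}$.
   - Set $\rho_i=\min\{1,\ p_{16\tau}(\delta_i)(D_i/\delta_i)^4\}$, with $\rho_i=1$ if $\delta_i=0$.
   - Update $c_i\leftarrow c_i+\rho_i/K$.
3. In the first slot, pull $\ell_\tau$. In the second slot, *probe* (pull) arm $i$ with probability $\rho_i/K$, and leave the slot empty with the remaining probability. Update counts and means.

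*Timing.* Block $r$ occupies the rounds $2^{r+2}-3\le t\le2^{r+3}-4$. Its $2^{r+1}$ slots are executed consecutively, after an independent delay that is uniform on $\{0,\dots,2^{r+1}-1\}$. The recommendation $J_t$ is the leader of a uniformly random step of block $r-1$, or a uniform arm if $r=0$. In rounds with no slot or an empty slot, play $J_t$ and discard the reward.

---

**Theorem 3 (Sufficiency).** *There is a universal constant $C$ such that, for every admissible pair of learning curves $(p,q)$,* `LATCH`$(p)$ *attains $(p^{(C)},q^{(C)})$.*

*Proof Sketch.* Appendix A gives the full proof. The natural rule probes each arm at the rate that $p$ allows for its apparent gap. The difficulty is that $p$ may allow small gaps to be explored only early. A good arm that looks very bad in that period then misses samples that it cannot recover at the later rate.

The latch records how bad the arm has looked, and the factor $(D_i/\delta_i)^4$ repays the lost samples. A deterministic argument shows that this repayment is sufficient along every path of apparent gaps (Lemma 2). The same argument shows that large latches are so rare that the repayment costs only a constant factor (Lemma 4). Pulling the leader corrects overestimated arms, which avoids a union bound over the $K$ arms. Finally, the random delay turns averages over a block into bounds for each round. □

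Theorems 2 and 3 characterize the attainable pairs of learning curves up to relaxation. The curve $p^\circ$ gives the following anytime guarantee.

**Corollary 4.** *For every instance and every round $t$,* `LATCH`$(p^\circ)$ *satisfies $\mathbb E[\Delta_{I_t}^2]\le CK\sigma^2/t$.*

By Jensen's inequality, $\mathbb E[\Delta_{I_t}^\alpha]\le C(K\sigma^2/t)^{\alpha/2}$ for every $\alpha\in(0,2]$. For $t\ge K\sigma^2$, Lemma 1 shows that this order cannot be improved, even by an algorithm that is judged at round $t$ alone.

## 4. Worst-Case Analysis of the Round-Dependent $g$-Regret

We consider three classes of perceptions.

- A perception is *rising* if $g_t\le g_{t+1}$ for all $t<T$. This class contains the stationary $g$-regret, simple regret, PAC error at round $T$, and all their positive combinations.
- It is *fading* if $g_t\ge g_{t+1}$ for all $t<T$, as under discounting.
- It is *$\alpha$-subquadratic*, for $\alpha\in[0,2)$, if every $g_t(\Delta)/\Delta^\alpha$ is nonincreasing in $\Delta$. The dependence on $t$ is then arbitrary.

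The bounds are stated in terms of
$$\Psi_g(\Delta,n):=\sum_{t\le n}g_t(\Delta)+e^{-n\Delta^2/(K\sigma^2)}\sum_{t\le T}g_t(\Delta),$$
$$V^\uparrow(g):=\sup_{\Delta\in(0,1]}\ \min_{n\in\{0,\dots,T\}}\Psi_g(\Delta,n),\qquad V^\circ(g):=\sup_{\Delta\in(0,1]}\sum_{t\le T}g_t(\Delta)\,p_t^\circ(\Delta).$$

### 4.1 Minimax Lower Bounds

**Theorem 5 (Minimax Lower Bounds).**

1. *If $g$ is rising, then $R^*(g)\ge V^\uparrow(g^{[1/2]})/8$.*
2. *If $g$ is fading, then $R^*(g)\ge V^\circ(g^{[1/2]})/6$.*
3. *If $g$ is $\alpha$-subquadratic, then $R^*(g)\ge(2-\alpha)V^\circ(g)/C$.*
4. *For every $K$, there are a horizon and a nonzero fading $g$ with $R^*(g)\ge\lfloor\log_2K\rfloor V^\circ(g)/8$.*

*Proof Sketch.* Appendix B.1 gives the full proof. The first three claims follow by summing Lemma 1 against $g_t(\Delta)$. The last one uses $\lfloor\log_2K\rfloor$ groups of arms with widely separated gaps. □

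### 4.2 Worst-Case Upper Bounds for `LATCH`

**Theorem 6 (Minimax Upper Bounds).**

1. *If $g$ is rising, some deadline curve $p^n$ gives $R_g(\texttt{LATCH}(p^n))\le C\,V^\uparrow(g^{[C]})$. If $g_t=w_tg_0$, this curve can be chosen from the weights $w_t$ without knowing $g_0$.*
2. *For every algorithm $\mathfrak A$ and horizon $T$, there is a single deadline curve $p^n$ such that $R_g(\texttt{LATCH}(p^n))\le C\,R_{g^{[C]}}(\mathfrak A)$ for all rising $g$.*
3. *For every perception $g$, we have $R_g(\texttt{LATCH}(p^\circ))\le C\log K\cdot V^\circ(g)$.*

*Proof Sketch.* Appendix B.2 gives the full proof. Integrating Theorem 3 over $\varepsilon$ would lose the number of dyadic scales of gaps. We show instead that, in any fixed instance, the scales share the error probability with summable weights. □

Theorems 5 and 6 determine the minimax regret of every rising perception, up to constants and dilation. The second claim of Theorem 6 says that deadline curves realize, in the same sense, every worst-case trade-off among any number of rising objectives. For fading and subquadratic perceptions, the fixed algorithm `LATCH`$(p^\circ)$ loses at most a further factor $\log K$.

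**Example 2 (Free exploration).** Let $g_t(\Delta)=\Delta^\alpha\mathbb 1\{t>T_0\}$ with $\alpha\ge2$, $T\ge2T_0$ and $T_0\ge K\sigma^2\log(T/T_0)$. Put $a=\Delta^2/(K\sigma^2)$. The minimum of $\Psi_g$ over $n$ is of order $\Delta^\alpha a^{-1}\log(1+a(T-T_0)e^{-aT_0})$. Up to constants, this is largest at $aT_0=\frac12\log(T/T_0)$. Hence
$$R^*(g)=\Theta_\alpha\bigg(T_0\Big(\frac{K\sigma^2\log(T/T_0)}{T_0}\Big)^{\alpha/2}\bigg).$$
In the stationary problem all exponents $\alpha\ge2$ have the same rate (Mussi and Metelli, 2025). A free trial separates them.

## 5. Related Works

**Transformed Gaps.** Mussi and Metelli (2025) study stationary perceptions, and Merlis and Mannor (2021) study those that ignore small gaps. For stationary $g$, the quantity $V^\uparrow(g)$ is of order $\sup_\Delta g(\Delta)\frac{K\sigma^2}{\Delta^2}\log\big(1+\frac{T\Delta^2}{K\sigma^2}\big)$. This has the form of the lower bound in Theorem 4 of Mussi and Metelli, whose argument our first lower bound follows.

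**Per-Round Guarantees.** Uniform-PAC bounds (Dann et al., 2017) count $\varepsilon$-suboptimal rounds on an event of fixed probability. Liu et al. (2024) bound every gap $\Delta_{I_t}$ by $O\big(\sqrt{K\log(K\log(t+1)/\delta)/t}\big)$ with probability $1-\delta$. Sukenik and Merlis (2026) bound the expected number of rounds in which the sampling distribution is $\varepsilon$-suboptimal. Each of these works analyzes one criterion, whereas we describe all attainable learning curves.

**Identification and Its Conflict with Regret.** The PAC rate is due to Even-Dar et al. (2006) and Mannor and Tsitsiklis (2004). Zhao et al. (2023) bound the $\varepsilon$-error for all $\varepsilon$ at once. These results concern the case $p\equiv1$. Bubeck et al. (2009) showed that small cumulative regret limits identification, and Zhong et al. (2023) study the resulting frontier at a fixed horizon.

**Techniques.** Lemma 1 is the standard two-point argument (Lattimore and Szepesvári, 2020, Chapter 15). Alternatives with drifting means, as in Theorem 1, appear in Komiyama et al. (2022).

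Several parts of `LATCH` are also borrowed. For small counts, the bonus is that of anytime `MOSS` (Audibert and Bubeck, 2009; Degenne and Perchet, 2016). For large counts, it is time-uniform in the spirit of Jamieson et al. (2014). Random probing comes from $\epsilon$-greedy (Auer et al., 2002), and recommending a random past play appears in Bubeck et al. (2009). Li et al. (2023) count greedy pulls through boundary-crossing times of empirical means. The new ingredients are the latch and its pathwise analysis.

## 6. Discussion and Conclusions

For guarantees that never deteriorate, one inequality describes, up to constants, what a bandit algorithm can promise about each round in the worst case. Table 1 lists the results.

| Objective | Lower Bound | Upper Bound | Match? |
|---|---|---|---|
| Learning curves | (1) is necessary | (1) is sufficient | ✓ |
| Non-monotone profiles | (1) is necessary, not sufficient | open | ? |
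| Rising $g_t$ | $V^\uparrow$ | $V^\uparrow$ | ✓ |
| Fading or subquadratic $g_t$ | $V^\circ$ | $V^\circ\log K$ | up to $\log K$ |

Table 1: Summary for $\sigma\ge1$, neglecting constant factors and constant dilations of the gaps. In the subquadratic case the constant depends on $\alpha$.

Our constants are very large, and `LATCH` is designed for the proof rather than for practice. Three questions remain open: a characterization of non-monotone profiles, the exact dependence on $K$ for fading perceptions, and the regime $\sigma\to0$.

## Appendix A. Omitted Proofs of the Learning-Curve Analysis (Section 3)

After the rescaling of Section 3.2, we take $\sigma=1$. For the analysis, we order the arms so that $\mu_1\ge\dots\ge\mu_K$. The quantities $N_{i,s}$ and $c_{i,s}$ refer to the start of step $s$, while $\delta_{i,s}$, $D_{i,s}$ and $\rho_{i,s}$ are the values computed in that step. We drop $i$ when the arm is fixed. Note that $c_s\le(s-1)/K$.

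### A.1 Deterministic Estimates

Let $a=\delta^2/K$. Admissibility gives $e^{h_{t+1}(\delta)}\ge e^{h_t(\delta)}(1+ap_t(\delta))\ge e^{h_t(\delta)}+a$. Therefore
$$\log\big(1+\delta^2(t-1)/K\big)\le h_t(\delta)\le\delta^2(t-1)/K.\tag{2}$$
Define $x_t(\varepsilon):=\inf_{\delta\in[\varepsilon,1]}h_t(\delta)$. It is nondecreasing in $\varepsilon$ and also satisfies (2). Monotonicity of the curves in $\varepsilon$ and in $t$ gives, respectively,
$$e^{-x_t(\varepsilon)}\le\min\{p_t(\varepsilon),q_t(\varepsilon)\},\qquad x_t(\varepsilon)\le2x_{t'}(\varepsilon)+1\ \text{ for }t'\ge t/2.\tag{3}$$
Let $u_s(\delta):=p_{16s}(\delta)$ and $m_\tau(\delta):=K^{-1}\sum_{s<\tau}u_s(\delta)$. Grouping the rounds in runs of sixteen gives
$$h_{16\tau}(\delta)\le8+16\delta^2m_\tau(\delta).\tag{4}$$

**Lemma 2 (Pathwise Repayment).** *Fix an arm and a step $\tau$. Let $\tau_0\le\tau$ be its last reset, so that $D_\tau=\max_{\tau_0\le s\le\tau}\delta_s$.*

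1. *If $D\in(0,1]$ and $D\ge D_\tau$, then $c_s\ge m_s(D)/2$ for all $s\in[\tau_0,\tau]$.*
2. *Suppose $D:=D_\tau>0$ equals $\delta_{\tau_1}$ for some $\tau_1\in[\tau_0,\tau]$. If $Y\ge1$ and $\delta_s^2c_s\le Y$ for all $s\in[\tau_1,\tau]$, then $h_{16\tau}(D)\le360Y$.*

*Proof.* Step 1 is a reset, so $\tau_0$ exists. We have $c_{\tau_0}\ge(\tau_0-1)/(2K)\ge m_{\tau_0}(D)/2$, and $\rho_s\ge u_s(D)$ on $[\tau_0,\tau]$. This proves the first claim.

For the second claim, the first gives $D^2m_{\tau_1}(D)\le2Y$. We split the steps in $[\tau_1,\tau)$ into two groups.

*Steps with $\rho_s=1$.* Call them $s_1<s_2<\cdots$. For $j\ge2$, step $s_j$ is not a reset, so
$$(j-1)/K\le c_{s_j}<(s_j-1)/(2K).$$
Thus $s_j\ge2j$, and Assumption 1 gives $u_{s_j}(D)\le\frac12(u_{2j-1}(D)+u_{2j}(D))$. These steps contribute at most $1/K+m_\tau(D)/2$ to $m_\tau(D)$.

*Steps with $\rho_s<1$.* Put $\zeta_s=D^2c_s/Y$. By hypothesis, $(D/\delta_s)^2\ge\max\{1,\zeta_s\}$. Since $D_s=D$, it follows that $\rho_s\ge u_s(D)\max\{1,\zeta_s\}^2$. As $\zeta_{s+1}-\zeta_s\le1$, we obtain
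$$\frac{D^2u_s(D)}{KY}\le\frac{\zeta_{s+1}-\zeta_s}{\max\{1,\zeta_s\}^2}\le4\int_{\zeta_s}^{\zeta_{s+1}}\frac{d\zeta}{\max\{1,\zeta\}^2}.$$
The integral over $[0,\infty)$ equals $2$. So these steps contribute at most $8Y$ to $D^2m_\tau(D)$.

Altogether, $D^2m_\tau(D)\le2Y+Y+D^2m_\tau(D)/2+8Y$. Hence $D^2m_\tau(D)\le22Y$, and (4) concludes the proof. □

### A.2 Probabilistic Estimates

Let $\hat\mu_i[n]$ be the mean of the first $n$ retained rewards of arm $i$. For $\eta\in(0,1]$, let $L_i(\eta)$ be the least $n\ge1$ such that $|\hat\mu_i[n']-\mu_i|\le\eta$ for all $n'\ge n$. Lemma 9 gives $\mathbb P(L_i(\eta)>n)\le4e^{-n\eta^2/2}$ for all real $n\ge0$. Consequently,
$$\mathbb E\,e^{\eta^2L_i(\eta)/4}\le5,\qquad\mathbb E\,L_i(\eta)^2\le C\eta^{-4}.\tag{5}$$

The bonus $b_r$ is decreasing, and $b_r(n)\le\eta$ whenever
$$n\ge n_r(\eta):=1000\,\eta^{-2}\big(1+|\log(\eta^22^r/K)|\big).$$
Indeed, with $y=n\eta^2\ge1000$ and $v=\eta^22^r/K$, we have $64(1+|\log v|+\log y)\le y$.

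**Lemma 3.** *Let $F_i(\eta,c)$ be the event that, at some step $s$ with $c_{i,s}\ge c$, either $N_{i,s}<\max\{c/2,L_i(\eta)\}$ or $\theta_s>\mu_1+2\eta$. Then $\mathbb P(F_i(\eta,c))\le Ce^{-c\eta^2/16}$.*

*Proof.* We may assume $c\eta^2\ge10^5$. Let $P_s$ be the number of probes of arm $i$ before step $s$. The process $\exp((1-1/e)c_s-P_s)$ is a nonnegative supermartingale starting at $1$. It exceeds $e^{c/8}$ when $c_s\ge c$ and $P_s<c/2$. By Ville's inequality, this has probability at most $e^{-c/8}$. Also, $\mathbb P(L_i(\eta)>c/2)\le4e^{-c\eta^2/4}$.

Now suppose that $\theta_s>\mu_1+2\eta$ for some $s\ge Kc$, and put $v=\eta^2s/K\ge10^5$. At every step in $[s/2,s]$, the leader $j$ has a count below $\max\{L_j(\eta),1000\eta^{-2}(1+\log v)\}$. Leaders are pulled, so each pair of an arm and a count occurs at most once. Hence
$$\frac s2\le\sum_jL_j(\eta)+1000\,s\,\frac{1+\log v}{v}\le\sum_jL_j(\eta)+\frac s4 .$$
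So $K^{-1}\sum_jL_j(\eta)\ge c/4$, an event that does not depend on $s$. By convexity and (5), its probability is at most $5e^{-c\eta^2/16}$. □

**Lemma 4.** *Let $\Delta\in(0,1]$ and $\varepsilon=2\Delta/A$. Fix an arm $i$ with $\Delta_i\le\Delta$ and a step $\tau$, and let $X=x_{16\tau}(\varepsilon)$.*

1. *$\mathbb P\big(c_\tau<X/(400\varepsilon^2)\big)\le Ce^{-20X}$.*
2. *If $\varepsilon^2\tau\ge K$, then $\mathbb E(D_\tau/\varepsilon)^4\le C$.*

*Proof.* Let $E(j,Y)$ be the event that some step $s$ has $\varepsilon<\delta_s\le2^j\varepsilon$ and $\delta_s^2c_s>Y$. For such a step, choose $0\le l<j$ with $2^l\varepsilon<\delta_s\le2^{l+1}\varepsilon$. Put $\eta=A2^l\varepsilon/6$, which is at most $1$ because $\delta_s\le1/A$. Then
$$(\theta_s-\mu_1)+(\mu_i-\hat\mu_i)\ge A\delta_s-\Delta>3\eta .$$
So $F_i(\eta,Y/(4^{l+1}\varepsilon^2))$ occurs. By Lemma 3,
$$\mathbb P(E(j,Y))\le Cj\,e^{-A^2Y/2304}\le Cj\,e^{-400000\,Y}.\tag{6}$$

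*First claim.* We may assume $X\ge400$. Suppose that $c_\tau<X/(400\varepsilon^2)$. If $D_\tau\le\varepsilon$, then Lemma 2 and (4) give $h_{16\tau}(\varepsilon)\le8+32\varepsilon^2c_\tau<X$, which is impossible. So $2^{j-1}\varepsilon<D_\tau\le2^j\varepsilon$ for some $j\ge1$.

By (2), $\varepsilon^2(16\tau-1)/K\ge400$, and therefore
$$h_{16\tau}(D_\tau)\ge\max\{X,\log(400\cdot4^{j-1})\}\ge\max\{X,j\}.$$
Take $Y=\max\{X,j\}/400$. The conclusion of the second part of Lemma 2 fails, so some $s\in[\tau_1,\tau]$ has $\delta_s^2c_s>Y$. Since $\varepsilon^2c_s<Y$, we have $\varepsilon<\delta_s\le D_\tau$. Thus $E(j,Y)$ occurs. Summing (6) over $j$ proves the claim.

*Second claim.* Suppose that $2^{j-1}\varepsilon<D_\tau\le2^j\varepsilon$ with $j\ge400$. Take $\tau_1$ as in Lemma 2, and let $\tau'=\max\{\tau_1,\lceil K/\varepsilon^2\rceil\}\le\tau$. Then $D_{\tau'}=D_\tau$, and (2) gives $h_{16\tau'}(D_\tau)\ge\log(15\cdot4^{j-1})\ge j$.

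Lemma 2, applied at step $\tau'$, yields $s\in[\tau_1,\tau']$ with $\delta_s^2c_s>j/400\ge1$. Either $s=\tau_1$ or $c_s\le\varepsilon^{-2}$, and in both cases $\delta_s>\varepsilon$. So $E(j,j/400)$ occurs, which has probability at most $Cje^{-1000j}$. Summing against $2^{4j}$ proves the claim. □

From now on, fix a round $t$ in a block $r\ge1$, and let $\tau_*=\lceil t/32\rceil$. Define
$$\xi_t(\Delta):=e^{-x_t(2\Delta/A)},\qquad M_i(\Delta):=\max\{L_i(\Delta/8),\,n_{r-1}(\Delta/8),\,n_r(\Delta/8)\}.$$
Call arm $i$ *$\Delta$-settled* if $N_{i,\tau_*}\ge M_i(\Delta)$.

**Lemma 5.** *If $\Delta\in(0,1]$ and $\Delta_i\le\Delta$, then arm $i$ fails to be $\Delta$-settled with probability at most $C\xi_t(\Delta)^{10}$.*

*Proof.* Let $\varepsilon=2\Delta/A$, $\eta=\Delta/8=2^{11}\varepsilon$ and $X=x_{16\tau_*}(\varepsilon)$. By (3), it suffices to prove the bound $Ce^{-20X}$, so we may assume $X\ge400$.

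Since $15t/32\le16\tau_*-1\le4t$, (2) gives $100\le\varepsilon^2t/K\le3e^X$. Hence $\eta^2n_{r-1}(\eta)$ and $\eta^2n_r(\eta)$ are at most $1000(X+18)$. For $c=X/(400\varepsilon^2)$ we have $c\eta^2\ge10^4X$, so $c/2$ exceeds both $n_{r-1}(\eta)$ and $n_r(\eta)$. The arm is therefore settled unless $c_{\tau_*}<c$ or $F_i(\eta,c)$ occurs. Apply Lemmas 3 and 4. □

### A.3 Proofs of Theorem 3 and Corollary 4

Let $W$ be the set of steps in blocks $r-1$ and $r$, so that $W\subset(t/16,t]$. For a set $S$ of arms, put
$$\Lambda(S):=\frac{16}t\sum_{\tau\in W}\mathbb P(\ell_\tau\in S).$$
The sequence of steps is independent of the delays. A given slot of block $r$ falls on round $t$ with probability at most $2^{-r-1}$. Hence
$$\mathbb P(J_t\in S)\le\Lambda(S),\qquad\mathbb P(I_t\in S)\le\Lambda(S)+\frac1K\sum_{i\in S}\max_{\tau\in W}\mathbb E\rho_{i,\tau}.\tag{7}$$

**Probes.** For $\Delta_i>0$ and $\tau\in W$, we claim that
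$$\mathbb E\rho_{i,\tau}\le Cp_t\big(\Delta_i/(2A)\big).\tag{8}$$
Let $\varepsilon=2\Delta_i/A$. If $\varepsilon^2\tau<K$, then $p_t(\varepsilon/4)\ge1/e$ by admissibility and (2), and the claim is immediate.

Otherwise, suppose that arms $1$ and $i$ are both $\Delta_i$-settled. Every step in $[\tau/2,\tau]$ is at least $\tau_*$. So $\theta_\tau\ge\mu_1-\Delta_i/8$ and $\hat\mu_i\le\mu_i+\Delta_i/8$. It follows that $\delta_{i,\tau}\ge\varepsilon/4$ and
$$\rho_{i,\tau}\le p_t(\varepsilon/4)\,(4D_{i,\tau}/\varepsilon)^4 .$$
Lemma 4 bounds the expectation of the right side. Lemma 5 and (3) bound the probability that one of the two arms is not settled. This proves (8).

**Leaders.** Call a step $\tau\in W$ with a suboptimal leader $i$ *inflated* if $N_{i,\tau}<M_i(\Delta_i)$. Arm $i$ has at most $\lceil M_i(\Delta_i)\rceil$ inflated steps, and it has none if it is $\Delta_i$-settled. By Cauchy–Schwarz, (5) and Lemma 5, these steps contribute to $\Lambda(\{i\})$ at most
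$$C\,\frac{1+|\log v_i|}{Kv_i}\,\xi_t(\Delta_i)^5,\qquad v_i:=\frac{\Delta_i^2t}K.\tag{9}$$
At a step with leader $i$ that is not inflated,
$$\max_jU_{j,\tau}\le\mu_i+\Delta_i/4=\mu_1-3\Delta_i/4.\tag{10}$$
If $\Delta_i\ge\Delta/2$, then (10) implies that arm 1 is not $\Delta$-settled.

**Conclusion.** Let $S=\{i:\Delta_i\ge\Delta\}$, and suppose that $\Delta^2t\ge K$. Then (9), (10) and Lemma 5 give $\Lambda(S)\le C\xi_t(\Delta)^5$. With (7) and (8), we obtain
$$\mathbb P(\Delta_{J_t}\ge\Delta)\le C\xi_t(\Delta)^5,\qquad\mathbb P(\Delta_{I_t}\ge\Delta)\le C\xi_t(\Delta)^5+\frac CK\sum_{i\in S}p_t\Big(\frac{\Delta_i}{2A}\Big).\tag{11}$$
If $\Delta^2t<K$, or if $t$ lies in block 0, then $\xi_t(\Delta)\ge1/e$ and (11) holds trivially. Theorem 3 follows from (11) and (3). □

For Corollary 4, note that $\xi_t(\Delta)\le C/(1+\Delta^2t/K)$ by (2). Integrating (11) against $2\Delta\,d\Delta$ gives
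$$\mathbb E\Delta_{I_t}^2\le C\int_0^\infty\frac{\Delta\,d\Delta}{(1+\Delta^2t/K)^5}+\frac CK\sum_{i:\Delta_i>0}\Delta_i^2\,p_t^\circ\Big(\frac{\Delta_i}{2A}\Big)\le\frac{CK}t .$$
Undoing the rescaling gives the factor $\sigma^2$. □

## Appendix B. Omitted Proofs of the Worst-Case Analysis (Section 4)

### B.1 Lower Bounds

*Proof of Theorem 5.* Fix an algorithm $\mathfrak A$ and $\varepsilon\in(0,1]$. Let $a=\varepsilon^2/(K\sigma^2)\le1/2$, and use Lemma 1 with $\Delta=\varepsilon/2$. By the definitions of $z_t$ and $y_t$,
$$\sum_tg_t(\Delta)z_t\le R_g(\mathfrak A),\qquad\sum_tg_t(\Delta)y_t\le2R_g(\mathfrak A).\tag{12}$$

*Rising perceptions.* Let $n_{\mathfrak A}(\varepsilon):=\lfloor\sum_{t\le T}z_t\rfloor$, which does not depend on $g$, and abbreviate it to $n$. Since $z_t\in[0,1]$ and $g$ is rising, the first sum in (12) is at least $\sum_{t\le n}g_t(\Delta)$. Lemma 1 gives $y_t\ge\frac12e^{-1/2}e^{-an}$. As $1+4\sqrt e\le8$, we conclude that
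$$\Psi_{g^{[1/2]}}\big(\varepsilon,n_{\mathfrak A}(\varepsilon)\big)\le8R_g(\mathfrak A).\tag{13}$$

*Fading perceptions.* Since $y_s\ge z_s$, we have $y_t\ge\frac12\exp(-a\sum_{s<t}y_s)$. The argument used for (2) gives
$$a\sum_{s\le t}y_s\ge\log(1+at/2)\ge\tfrac12\log(1+at).$$
On the other hand, $a\sum_{s\le t}p_s^\circ(\varepsilon)\le(1+a)\log(1+at)$. So every partial sum of $y$ is at least one third of the corresponding partial sum of $p^\circ(\varepsilon)$. Summation by parts and (12) give the claim.

*Subquadratic perceptions.* We have $p_t^\circ(\varepsilon)\le\sum_{j\ge0}4^{1-j}\mathbb 1\{a(t-1)\le4^j\}$. Use Lemma 1 with $\Delta=2^{-j-1}\varepsilon$. It gives $y_t\ge1/(2e)$ whenever $a(t-1)\le4^j$. Since $g_t(\varepsilon)\le2^{\alpha(j+1)}g_t(\Delta)$, (12) yields
$$\sum_tg_t(\varepsilon)p^\circ_t(\varepsilon)\le4e\,R_g(\mathfrak A)\sum_{j\ge0}4^{1-j}2^{\alpha(j+1)}\le\frac{C}{2-\alpha}R_g(\mathfrak A).$$

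*The factor $\log K$.* Let $L=\lfloor\log_2K\rfloor$. Choose integers $T=t_1>\dots>t_L\ge1$, put $d_l=1/(2\sqrt{t_l})$, and define
$$g_t(\Delta)=\sum_{l=1}^L t_l^{-1}\mathbb 1\{t\le t_l,\ \Delta\ge d_l\}.$$
Take each $t_l$ so large relative to $t_{l+1}$ that $t_l^{-1}\sum_{t\le t_l}p_t^\circ(d_{l+1})\le1/L$. Then $V^\circ(g)\le2$.

Consider a Gaussian instance with one optimal arm, $2^{l-1}$ arms of gap $d_l$ for each $l$, and gap $d_L$ for any remaining arms. Permute the arms uniformly at random. Fix $l$ and $t\le t_l$, and raise the best $2^l$ arms to the optimal mean. In the raised instance, by symmetry, $I_t$ is among the originally best $2^{l-1}$ arms with probability at most $1/2$.

For each permutation, the divergence between the two instances is at most $t_ld_l^2/2=1/8$. By Pinsker's inequality, $\mathbb P(\Delta_{I_t}\ge d_l)\ge1/4$ in the original instance. Therefore $R^*(g)\ge L/4$. □

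### B.2 Upper Bounds

We keep the notation of Appendix A. Call arm $j$ *optimistic in block $r$* if $\hat\mu_j[n]+b_r(n)/2\ge\mu_j$ for all $n\ge1$. These events are independent across arms.

To bound their probability, split the counts into shells $e^k\le Kn/2^r<e^{k+1}$, for $k\in\mathbb Z$. On shell $k$ we have $1+|\log(Kn/2^r)|\ge\omega_k:=\max\{k+1,-k\}$. By Lemma 9, optimism fails on this shell with probability at most $e^{-8\omega_k/e}$. So an arm fails to be optimistic with probability at most $2\sum_{\omega\ge1}e^{-8\omega/e}\le1/8$.

**Lemma 6.** *For every arm $i$, we have $\Lambda(\{i\})\le C/i$.*

*Proof.* We show that arm $i$ leads at most $C2^r/i$ steps of any block $r$ in expectation. Before any step of the block, fewer than $2^{r+2}$ rewards have been retained. If $2^{r+3}\le K$, at least $K/2$ arms have infinite index, so $\mathbb P(\ell_\tau=i)\le2/K$.

Otherwise, let $\bar n=2^{r+3}/i>1$. By Chebyshev's inequality, with probability at least $1-1/i$, at least half of the arms $1,\dots,i$ are optimistic. On this event, at every step of the block one of them has count at most $\bar n$. Its index is then at least $\mu_i+b_r(\bar n)/2$.

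Since $\bar n\ge2^r/K$, we have $b_r(100\bar n)<b_r(\bar n)/4$. So if arm $i$ leads with count $n\ge100\bar n$, then $\hat\mu_i[n]-\mu_i>b_r(\bar n)/4>\bar n^{-1/2}$. On the event above, arm $i$ therefore leads at most $100\bar n+L_i(\bar n^{-1/2})$ times. By (5), this has expectation at most $C\bar n$. □

**Lemma 7.** *Let $p$ be an admissible learning curve, and let $B=\sup_{\Delta\in(0,1]}\sum_{t\le T}g_t(\Delta)p_t(\Delta/(4A))$. Then $R_g(\texttt{LATCH}(p))\le CB\log K$. If $g$ is rising, then $R_g(\texttt{LATCH}(p))\le CB$.*

*Proof.* Fix an instance. The proof evaluates the supremum in $B$ only at gaps of this instance, so we may rescale to $\sigma=1$. For each nonempty class $S_k=\{i:2^{-k-1}<\Delta_i\le2^{-k}\}$, let $d_k$ be its largest gap, and put
$$\beta_k:=\big|\{j:\Delta_j\le2^{-k-2}\}\big|,\qquad\lambda_k:=2^{-\beta_k}+\sum_{i\in S_k}\frac1{\sqrt{iK}} .$$
Counting from the smallest gaps, the $j$-th nonempty class has $\beta_k\ge j-1$. Hence $\sum_k\lambda_k\le C$. Note also that $|S_k|/K\le\lambda_k$.

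With $v=d_k^2t/K$, we claim that
$$\mathbb P(I_t\in S_k)\le\begin{cases}C\lambda_k\,p_t(d_k/(4A))&\text{if }v\ge1,\\[2pt] C\min\big\{\lambda_kv^{-3/4},\ \lambda_k+\sum_{i\in S_k}1/i\big\}&\text{if }v<1.\end{cases}\tag{14}$$
In block 0, this follows from $\mathbb P(I_t=i)\le3/K$ and $p_t(d_k/(4A))\ge1/e$. In later blocks we bound the terms of (7).

- *Probes* are covered by (8).
- *Steps that are not inflated.* If such a step has its leader in $S_k$, then (10) holds. So arm 1 is not $d_k$-settled, and none of the $\beta_k$ best arms is optimistic in that block. This has probability at most $\min\{C\xi_t(d_k)^{10},8^{-\beta_k}\}\le C\xi_t(d_k)^52^{-\beta_k}$.
- *Inflated steps.* If $v\ge1$, then (9) is at most $C\xi_t(\Delta_i)/K$. If $v<1$, then (9) and Lemma 6 give the bound $C\min\{v^{-3/2}/K,\ 1/i\}$, which is at most $Cv^{-3/4}/\sqrt{iK}$.

Together with (3), these estimates prove (14).

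The regret is at most $\sum_k\sum_tg_t(d_k)\mathbb P(I_t\in S_k)$. When $v<1$ we have $p_t(d_k/(4A))\ge1/e$. Thus (14) bounds the regret by $CB\big(\sum_k\lambda_k+\sum_i1/i\big)\le CB\log K$.

Now let $g$ be rising. The classes with $d_k^2T<K$ together cost at most $\sum_tg_t(d)\le eB$, where $d$ is their largest gap. For any other class, the rounds with $v<1$ are $1,\dots,n$ for some $n$ with $K/(2d_k^2)\le n\le T$. Chebyshev's sum inequality gives
$$\sum_{t\le n}g_t(d_k)\Big(\frac{d_k^2t}K\Big)^{-3/4}\le4\Big(\frac{d_k^2n}K\Big)^{-3/4}\sum_{t\le n}g_t(d_k)\le CB .$$
By (14), this class costs at most $C\lambda_kB$. Summing over $k$ completes the proof. □

*Proof of Theorem 6.* The third claim follows from Lemma 7, because $p_t^\circ(\Delta/(4A))\le16A^2p_t^\circ(\Delta)$.

For the other two claims, let $n$ be any deadline function and let $\bar g=g^{[4A]}$. We have
$$p^n_t(\varepsilon)\le\mathbb 1\Big\{t\le\max_{\delta\ge\varepsilon}n(\delta)\Big\}+\sup_{\delta\ge\varepsilon}e^{-n(\delta)\delta^2/(K\sigma^2)} .$$
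Each $\bar g_t$ is nondecreasing, so $\sum_t\bar g_t(\varepsilon)p_t^n(\varepsilon)\le2\sup_\delta\Psi_{\bar g}(\delta,n(\delta))$ for every $\varepsilon$. For rising $g$, Lemma 7 then gives
$$R_g(\texttt{LATCH}(p^n))\le C\sup_\delta\Psi_{\bar g}(\delta,n(\delta)).$$
For the first claim, let $n(\delta)$ minimize $\Psi_{\bar g}(\delta,\cdot)$. When $g_t=w_tg_0$, the value of $g_0$ factors out of this minimization. For the second claim, take $n=n_{\mathfrak A}$ and apply (13) to the perception $g^{[8A]}$. □

## Appendix C. Technical Lemmas

**Lemma 8** (Lattimore and Szepesvári, 2020, Chapters 14–15). *For probability measures $\mathbb P,\mathbb P'$ and an event $E$,*
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-D_{\rm KL}(\mathbb P\|\mathbb P')}.$$
*By data processing, $\mathbb P(E)\ge1/2$ implies $\mathbb P'(E)\ge\frac14e^{-2D_{\rm KL}(\mathbb P\|\mathbb P')}$. If $\mathbb P$ and $\mathbb P'$ describe one algorithm in Gaussian environments with variance $\sigma^2$ and means $\mu_{i,s}$ and $\mu'_{i,s}$ at round $s$, the chain rule gives*
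$$D_{\rm KL}(\mathbb P\|\mathbb P')=\mathbb E_{\mathbb P}\sum_s\frac{(\mu_{I_s,s}-\mu'_{I_s,s})^2}{2\sigma^2}.$$

**Lemma 9** (Maximal inequalities). *Let $Z_n$ be the partial sums of independent centered $1$-subgaussian variables. For $y,\eta,N>0$,*
$$\mathbb P(\exists n\le N:Z_n\ge y)\le e^{-y^2/(2N)},\qquad\mathbb P(\exists n\ge N:Z_n\ge\eta n)\le e^{-N\eta^2/2}.$$

Both follow from Ville's inequality for the supermartingale $e^{\lambda Z_n-\lambda^2n/2}$, with $\lambda=y/N$ and $\lambda=\eta$ respectively.
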